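# The Echo of the Communication Graph Determines the Excess Risk of Decentralized SGD with Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the communication graph affects the test error of Decentralized Stochastic Gradient Descent (D-SGD), for smooth non-convex losses whose population risk is star-convex. The relevant quantity is the part of an agent's influence that comes back to that agent, which we call the *echo*. For every lazy doubly stochastic mixing matrix, we prove upper and lower bounds in terms of the echo that characterize the worst-case excess risk with full local batches, up to logarithmic factors. It follows that poor connectivity is necessary for fast rates. With $N$ samples in total and polynomially many iterations, no symmetric mixing matrix achieves an excess risk below order $1/\log N$, and rapidly mixing directed graphs fail too. This includes the complete graph, that is, centralized training. In contrast, a ring with slightly asymmetric weights attains the minimax rate $1/\sqrt N$ whenever there are at least as many agents as local samples.

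## 1 Introduction

Algorithmic stability (Bousquet & Elisseeff, 2002) is the main tool for explaining why gradient methods generalize when they reuse their data (Hardt et al., 2016; Lei & Ying, 2020). In D-SGD (Nedić & Ozdaglar, 2009; Lian et al., 2017), $m$ agents holding $n$ samples each alternate local gradient steps with averaging over a graph. Does the choice of graph change the quality of the learned models?

Stability analyses have suggested three different answers. The bounds of Sun et al. (2021), Zhu et al. (2022) and Taheri & Thrampoulidis (2023) deteriorate as the spectral gap closes. Those of Richards & Rebeschini (2020) and Le Bars et al. (2024) do not depend on the graph. The latter work covers non-convex losses, with stepsizes $O(1/t)$ whose sum is only logarithmic. Finally, Le Bars et al. (2024) give a refined convex bound, and experiments, in which poorly connected graphs have a *smaller* generalization gap. Later work weakens the assumptions (Zeng & Lei, 2025), gives high-probability bounds (Wang et al., 2026) and treats push-sum methods (Liang et al., 2026).

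These results do not rank graphs by test error. They are upper bounds, and a small generalization gap may only reflect poor optimization. Le Bars et al. (2024) leave this trade-off as a direction for future work. Other studies describe the effect of the graph on gradient noise (Vogels et al., 2022) or on implicit regularization (Zhu et al., 2023). To our knowledge, no result characterizes the worst-case test error of multi-pass D-SGD with non-convex losses as a function of the graph.

### 1.1 Contributions

We give such a characterization for smooth Lipschitz losses, i.i.d. data and a star-convex population risk. Gradient descent on the population risk succeeds in this setting, so it isolates the effect of training on a finite sample. Write $N=mn$. Table 1 summarizes our results.

**(1)** In Section 3, we define the echo of a mixing matrix and show that it bounds the excess risk on every graph. For every lazy matrix and full local batches, **this bound is tight up to logarithmic factors**.

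**(2)** In Section 4.1, we show that **all symmetric matrices and all rapidly mixing matrices overfit**, even when the population risk is a convex quadratic.

**(3)** In Section 4.2, we show that **a ring with a small drift is minimax optimal**. For $n=1$, changing the weights of the symmetric ring by $O(m^{-1/2})$ improves the excess risk from $\Omega(1/\log m)$ to $O(1/\sqrt m)$.

| Mixing matrix $W$ | Worst-case excess risk after tuning |
|---|---|
| Complete graph (centralized) | $\Theta(1/\log N)$ |
| Any symmetric $W$ | $\Omega(1/\log N)$ |
| Any $W$ that mixes in $t_W$ steps | $\Omega(1/(t_W+\log N))$ |
| Ring with drift, $n\le m$ | $\Theta(1/\sqrt N)$ |
| Any lazy $W$ | $\tilde\Theta\big(\inf_{\eta,T}\{\frac1{\eta T}+\mathrm{Echo}_W(\eta,T)\}\big)$ |

*Table 1. Our results for full local batches, with $T$ at most a fixed power of $N$.*

**Closest ideas.** Amir et al. (2021) separate one-pass SGD from gradient descent for non-smooth convex losses. Sekhari et al. (2021) separate it from regularized empirical risk minimization when only the population risk is convex. If $W$ is a cyclic permutation and $T\le m$, every model in D-SGD performs one-pass SGD, so this extreme case is classical. Our upper bound also covers matrices under which a model depends on the data it is about to use.

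Our main hard instance records the sample in the iterate and decodes it into a bad direction. We take this device from centralized lower bounds (Amir et al., 2021; Livni, 2024; Burla & Livni, 2026). The distinction between a perturbation that grows while moving away and one that grows at its source is known in fluid dynamics as convective versus absolute instability (Huerre & Monkewitz, 1990).

## 2 Background

### 2.1 Stability and Excess Risk in Decentralized Learning

Agent $k$ holds $S_k=(Z_{1k},\dots,Z_{nk})$, and the $N$ samples in $S=(S_1,\dots,S_m)$ are i.i.d. The population risk and the local empirical risks are
$$R(\theta)=\mathbb E\,\ell(\theta;Z),\qquad R_{S_k}(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;Z_{ik}).$$
Models lie in a closed convex set $\Theta\subset\mathbb R^d$ containing $0$, with Euclidean projection $\Pi$. We denote by $S^{(ij)}$ the dataset in which $Z_{ij}$ is replaced by an independent copy. The letters $c,C$ denote positive universal constants whose values may change.

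### 2.2 Decentralized SGD

Fix a stepsize $\eta\in(0,1/4]$ and a batch size $b\in\{1,\dots,n\}$. At time $t$, each agent $l$ independently draws a uniform batch $B_l^t$ of $b$ of its $n$ samples. Starting from $\theta_k^0=0$, the update is
$$\theta_k^{t+1}=\sum_{l=1}^mW_{kl}\,\Pi\big(\theta_l^t-\eta g_l^t\big),\qquad g_l^t=\frac1b\sum_{z\in B_l^t}\nabla\ell(\theta_l^t;z).\tag{1}$$
For $b=1$, this is the projected Variant A of Le Bars et al. (2024). We study this variant because the complete graph $W=\mathbf 1\mathbf 1^\top/m$ then gives centralized minibatch SGD, apart from the position of the projection. The full-batch case $b=n$ includes $n=1$, the regime in which Le Bars et al. observed a strong effect of the graph.

### 2.3 Main Assumptions

**Assumption 2.1** (Regularity). The set $\Theta$ has diameter at most $1$. For every $z$, the gradient $\nabla\ell(\cdot;z)$ is $1$-Lipschitz and has norm at most $1$ on $\Theta$.

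**Assumption 2.2** (Star-convex risk). There is $\theta^\star\in\Theta$ such that, for all $\theta\in\Theta$,
$$\langle\nabla R(\theta),\theta-\theta^\star\rangle\ \ge\ R(\theta)-R(\theta^\star)\ \ge\ \tfrac12\|\nabla R(\theta)\|^2 .$$

This holds, for instance, if $R$ is convex and $1$-smooth on $\mathbb R^d$ and has a global minimizer in $\Theta$. The individual losses need not be convex.

**Assumption 2.3** (Mixing matrix). The matrix $W$ is nonnegative and doubly stochastic.

We call $W$ *lazy* if $W_{kk}\ge1/2$ for all $k$. Our object of study is the worst-case excess risk of a uniformly chosen local iterate,
$$\mathcal E_W(\eta,T)=\sup\ \frac1{mT}\sum_{t=0}^{T-1}\sum_{k=1}^m\mathbb E\big[R(\theta_k^t)-R(\theta^\star)\big].$$
The supremum is over all dimensions, domains, losses and distributions satisfying Assumptions 2.1 and 2.2. Throughout, $\Lambda=\log(2NT)$.

## 3 Excess Risk on an Arbitrary Graph

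### 3.1 The Echo

A change in one sample enters the algorithm at its owner. It is then amplified by gradient steps, limited by the diameter of $\Theta$, and transported by $W$. The following discrete reaction–diffusion equation models these effects.

**Definition 3.1** (Echo). Define $m\times m$ matrices by $D^0=0$ and
$$D^{t+1}=W\min\Big\{1,\ (1+\eta)D^t+\frac\eta nI\Big\},\tag{2}$$
where the minimum is entrywise. The echo of $W$ is
$$\mathrm{Echo}_W(\eta,T)=\frac1m\sum_{k=1}^m D^T_{kk}.$$

Superscripts on $D$ are time indices, whereas $W^t$ is a matrix power. The entry $D^t_{kj}$ measures the influence of one sample of agent $j$ on the model of agent $k$.

### 3.2 Upper Bound

**Theorem 3.2.** *For every $W$, $b$, $T$ and $\eta\le1/4$,*
$$\mathcal E_W(\eta,T)\le\frac1{\eta T}+24\,\mathrm{Echo}_W(\eta,T)+\frac{9\eta}b .$$

*Sketch of proof (see Appendix B.1 for details).* We view $g_k^t$ as a biased estimate of $\nabla R(\theta_k^t)$. Agent $k$ evaluates gradients only on $S_k$. The bias is therefore controlled by the sensitivity of $\theta_k^t$ to $S_k$, however sensitive this model is to the other datasets. ∎

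This explains why the graph cancels in the bounds of Richards & Rebeschini (2020) and Le Bars et al. (2024). Dropping the minimum in (2) gives
$$D^T\le\frac\eta n\sum_{t=1}^T(1+\eta)^{t-1}W^t.\tag{3}$$
The generalization gap involves the *row averages* of this matrix. They equal $((1+\eta)^T-1)/N$ for every $W$. The excess risk involves only its *diagonal*, which is made of return probabilities and can be exponentially smaller.

### 3.3 Lower Bound

**Theorem 3.3.** *For every lazy $W$, $b=n$, $\eta\le1/4$ and $T\ge1/\eta$,*
$$\mathcal E_W(\eta,T)\ge\frac c{\Lambda^2}\left[\frac1{\eta T}+\mathrm{Echo}_W\Big(\frac{c\eta}\Lambda,\Big\lfloor\frac T4\Big\rfloor\Big)\right].$$

*Sketch of proof (see Appendices B.2–B.5 for details).* The echo splits into quick returns and slow returns. Quick returns create a small systematic bias in the gradients, which we turn into excess risk at a suitable time scale.

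Slow returns mean that an agent's model already records the samples of the agents it will visit next. The loss decodes this record into a direction that has negative curvature for those samples and positive curvature for the population. This direction grows exponentially along the trajectory unless the models on it have already overfitted. Since the domain is bounded, many of them must have. ∎

For lazy $W$ we have $\mathrm{Echo}_W(\eta,T)\ge\eta/(2n)$, which absorbs the last term of Theorem 3.2 when $b=n$. The change of parameters in Theorem 3.3 multiplies $1/(\eta T)$ by $O(\Lambda)$. Finally, $\mathcal E_W\le 1$ always holds, and $\mathcal E_W\ge 1/16$ when $\eta T<1$ by (6) below. The two theorems therefore determine the performance of each graph.

**Corollary 3.4.** *Let $W$ be lazy and $b=n$. With infima taken over $\eta\le1/4$ and $T\le T_{\max}$, set*
$$\Phi_W=\inf\,\min\Big\{1,\frac1{\eta T}+\mathrm{Echo}_W(\eta,T)\Big\}.$$
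*Then*
$$\frac{c\,\Phi_W}{\log^3(2NT_{\max})}\ \le\ \inf\mathcal E_W(\eta,T)\ \le\ 42\,\Phi_W .$$

## 4 Consequences for the Choice of Graph

### 4.1 Symmetric and Well-Connected Graphs

Set $t_W=0$ if $W$ is symmetric. Otherwise, let $t_W$ be the first $t$ at which all entries of $W^t$ are at least $1/(2m)$. The next result requires neither laziness nor full batches.

**Theorem 4.1.** *For every $W$, $b$, $T$ and $\eta\le1/4$,*
$$\mathcal E_W(\eta,T)\ge\frac c{t_W+(n/b)\Lambda}.\tag{4}$$
*If $T\ge C(\Lambda/\eta+n\Lambda/b+t_W)$, then $\mathcal E_W(\eta,T)\ge c$. Both bounds hold on instances whose population risk is a convex quadratic. Bound (4) also holds for the last iterate of a uniformly chosen agent, for the network average of the last iterates, and for the corresponding time-averaged models.*

The proof is in Appendix C.1. Under a symmetric matrix, a model travels to the same agents from which it has received information. Under a rapidly mixing matrix, it soon has information about everyone.

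For $b=n$, the complete graph attains the rate $1/\log N$. Indeed, (3) gives $\mathrm{Echo}_W\le e^{\eta T}/N$, and we can apply Theorem 3.2 with $\eta\asymp1/\log N$ and $\eta T\approx\frac12\log N$. No symmetric matrix improves on this rate in polynomially many iterations.

### 4.2 A Ring with Drift

Let $P$ be the cyclic shift on $m\ge3$ agents, and let
$$W_\varepsilon=(1-\alpha)I+\frac\alpha2\big((1+\varepsilon)P+(1-\varepsilon)P^\top\big),\qquad\alpha=\frac b{2n}.$$

**Theorem 4.2.** *Let $n\le m$ and $\sqrt{n/m}\le\varepsilon\le1$. For any $b$, take*
$$\eta=\frac{\alpha\varepsilon}8\sqrt{\frac nm},\qquad T=\Big\lfloor\frac m{4\alpha\varepsilon}\Big\rfloor.$$
*Then $\mathcal E_{W_\varepsilon}(\eta,T)\le C/\sqrt N$. No learning algorithm has worst-case excess risk below $c/\sqrt N$.*

*Sketch of proof (see Appendix C.2 for details).* Until the random walk completes a turn of the ring, its return probabilities decay at an exponential rate of order $\alpha\varepsilon^2$. This exceeds the amplification rate $\eta$ in (3). ∎

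Each agent makes about $m/(2\varepsilon)$ passes over its data here, and information flows in both directions when $\varepsilon<1$. In that case $W_\varepsilon$ has the same edges and the same symmetric part as $W_0$, which is subject to Theorem 4.1. Hence no function of the edge set or of $W+W^\top$ can predict the excess risk.

## 5 Conclusion

For smooth non-convex losses with a star-convex risk, the graph acts on the test error through the influence that returns to its source. The possibility raised by Le Bars et al. (2024), that a poorly connected graph can help, holds here for the excess risk itself. With full local batches and polynomially many iterations, the minimax rate requires an asymmetric matrix with mixing time $\Omega(\sqrt N)$. A drifting ring attains it when $n\le m$.

Our analysis concerns Variant A with constant stepsizes and i.i.d. data. The lower bound for arbitrary graphs uses full local batches and a star-convex, rather than convex, risk. The main hard instance has exponential dimension. Removing these restrictions is left open.

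# Appendix

## A Technical Lemmas

Inequalities between vectors or matrices are entrywise.

**Lemma A.1** (Properties of the influence matrices).

1. *The entries of $D^t$ lie in $[0,1]$ and are nondecreasing in $t$ and $\eta$. For $t\ge1$, $D^t\ge(\eta/n)W^t$.*
2. *For $s\le t$, $\ D^t\le(1+\eta)^sW^sD^{t-s}+\frac\eta n\sum_{r=1}^s(1+\eta)^{r-1}W^r$.*
3. *For all $j,k,l$ and $t,r\ge0$, $\ D^{t+r}_{jl}\ge D^t_{jk}D^r_{kl}$.*

*Proof.* Part 1 follows from the monotonicity of the map in (2), together with $D^1=(\eta/n)W$ and $D^{t+1}\ge WD^t$. Part 2 follows by dropping the minimum in the last $s$ steps.

For part 3, put $w=D^r_{kl}$ and use induction on $t$. The case $t=0$ is trivial. For the induction step, it suffices to show that for each $i$,
$$\min\{1,(1+\eta)D^{t+r}_{il}\}\ge w\min\Big\{1,(1+\eta)D^t_{ik}+\frac\eta n\mathbf 1_{i=k}\Big\}.$$
For $i=k$, the left side is at least $w$ by part 1. For $i\ne k$, use the induction hypothesis and $w\le1$. ∎

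The next lemma converts a vector into a set in a smooth way.

**Lemma A.2** (Decoder). *Let $\mathcal Z$ be finite with $|\mathcal Z|>N$, let $\mathcal U$ be the family of its nonempty subsets of size at most $N$, and let $0<\gamma\le1$. There are $C^1$ functions $\psi_U:\mathbb R^{\mathcal Z}\to[0,1]$, $U\in\mathcal U$, with the following properties.*

1. *We have $\|\nabla\psi_U\|\le8/\gamma$, and $\nabla\psi_U$ is $48/\gamma^2$-Lipschitz.*
2. *At each $u$, both $\psi_U$ and $\nabla\psi_U$ vanish except for at most $N$ sets $U$, all contained in $\{z:u_z>0\}$.*
3. *If $u\ge0$, then $\partial_z\psi_U(u)\ge-16u_z/\gamma^2$, and $\partial_z\psi_U(u)=0$ whenever $u_z=0$.*
4. *If $u\ge0$ has at most $N$ nonzero entries and $\max_zu_z\ge N\gamma$, then $\psi_U(u)=1$ for some $U\supseteq\{z:u_z\ge N\gamma\}$.*

*Proof.* Let $\pi_U$ be the projection onto the closed convex set
$$C_U=\{u:\ u_z\ge\gamma+\max(0,u_{z'})\ \text{ for all }z\in U,\ z'\notin U\}.$$
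With $p=u-\pi_Uu$, define $\psi_U(u)=(1-4\|p\|^2/\gamma^2)_+^2$. Then
$$\nabla\psi_U(u)=-\frac{16}{\gamma^2}\Big(1-\frac{4\|p\|^2}{\gamma^2}\Big)_+p .$$
The map $u\mapsto p$ is $1$-Lipschitz. The map $p\mapsto(1-4\|p\|^2/\gamma^2)_+p$ is $3$-Lipschitz and has norm at most $\gamma/2$. This proves part 1.

If $\|p\|<\gamma/2$, then $U=\{z:u_z>a\}$ for some $a>0$. Such sets are nested, which proves part 2.

Setting a coordinate outside $U$ to zero preserves membership in $C_U$. For $u\ge0$, minimality of the distance therefore gives $\pi_Uu\ge0$, and $(\pi_Uu)_z=0$ if $z\notin U$ and $u_z=0$. Together with part 2, this proves part 3.

For part 4, list $0$ and the positive values of $u$ in increasing order, up to the first value that is at least $N\gamma$. There are at most $N$ consecutive gaps, so one is at least $\gamma$. The set $U$ of coordinates above this gap satisfies $u\in C_U$. ∎

## B Proofs of Section 3

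### B.1 Theorem 3.2

Run (1) on $S$ and $S^{(ij)}$ with the same batch indices. Let $\delta^t_{kj}$ be the expected distance between the two models of agent $k$ at time $t$. By symmetry, it does not depend on $i$.

The two gradients at agent $l$ differ by at most the distance between its two models, plus $2/b$ if its batch contains the replaced sample. The latter happens with probability $(b/n)\mathbf 1_{l=j}$. Since $\Pi$ is nonexpansive and $\Theta$ has diameter at most $1$,
$$\delta^{t+1}_{kj}\le\sum_lW_{kl}\min\Big\{1,(1+\eta)\delta^t_{lj}+\frac{2\eta}n\mathbf 1_{l=j}\Big\}.$$
By induction, $\delta^t_{kj}\le2D^t_{kj}$.

Fix $k$ and $t$, and write $\theta=\theta_k^t$ and $\delta=\delta^t_{kk}$. The function $\zeta(\cdot;z)=\nabla\ell(\cdot;z)-\nabla R$ is $2$-Lipschitz and has norm at most $2$. Put $\bar\zeta=\frac1n\sum_i\zeta(\theta;Z_{ik})$.

Let $\theta'$ and $\bar\zeta'$ be the same quantities computed on $S^{(ik)}$. They are independent of $Z_{ik}$, so
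$$\mathbb E\langle\zeta(\theta';Z_{ik}),\theta'-\theta^\star\rangle=0,\qquad\mathbb E\langle\zeta(\theta';Z_{ik}),\bar\zeta'\rangle=0.$$
Also, $\|\bar\zeta-\bar\zeta'\|\le2\|\theta-\theta'\|+2/n$. Replace the primed quantities by the unprimed ones and average over $i$, as in Bousquet & Elisseeff (2002). This gives
$$|\mathbb E\langle\bar\zeta,\theta-\theta^\star\rangle|\le4\delta,\qquad\mathbb E\|\bar\zeta\|^2\le8\delta+\frac4n.\tag{5}$$

Let $r_k^t=\mathbb E[R(\theta)-R(\theta^\star)]$. Given the data and the past, $g_k^t$ has mean $\nabla R(\theta)+\bar\zeta$ and variance at most $1/b$. By (5) and Assumption 2.2,
$$\mathbb E\langle g_k^t,\theta-\theta^\star\rangle\ge r_k^t-4\delta,\qquad\mathbb E\|g_k^t\|^2\le4r_k^t+16\delta+\frac9b.$$
Set $A_t=\frac1m\sum_k\mathbb E\|\theta_k^t-\theta^\star\|^2$. Convexity of the squared norm, double stochasticity and $\eta\le1/4$ give
$$A_{t+1}\le A_t-\frac\eta m\sum_kr_k^t+\frac{12\eta}m\sum_k\delta^t_{kk}+\frac{9\eta^2}b .$$
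Sum over $t<T$, and use $A_0\le1$ and $\delta^t_{kk}\le2D^T_{kk}$. ∎

### B.2 Conventions for the Lower Bounds

**Slow optimization.** Take $\Theta=[0,1]$ and $\ell(x;z)=\frac\mu2(1-x)^2$, with $\mu=\min\{1,1/(2\eta T)\}$. All iterates up to time $T$ are at most $1/2$. Hence
$$\mathcal E_W(\eta,T)\ge\min\Big\{\frac18,\frac1{16\eta T}\Big\}.\tag{6}$$
The same bound holds for every convex combination of the iterates.

**Rescaling.** Put $h=\eta/100$. It suffices to analyze (1) with stepsize $h$ on instances that satisfy Assumption 2.2 and whose diameter, gradient bound and smoothness are at most $100$. Indeed, the loss $10^{-6}\ell(100\theta;z)$ on $\Theta/100$ then satisfies Assumptions 2.1 and 2.2. Its iterates with stepsize $\eta$ are the original iterates divided by $100$.

**Twins.** Let the samples be uniform on a set $\mathcal Z$ of size $4N^2$, partitioned into pairs $\{z,\bar z\}$. Our losses have the form
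$$\ell(\theta;z)=F(\theta)-\phi_z(\theta)+\phi_{\bar z}(\theta),\tag{7}$$
so that $R=F$ exactly. Let $\mathcal G$ be the event that the $N$ samples lie in distinct pairs. A union bound gives $\mathbb P(\mathcal G)\ge3/4$. On $\mathcal G$, we regard $S$ and the $S_k$ as sets.

**The random walk.** Let $(Y_r)_{r\in\mathbb Z}$ be a stationary Markov chain on the agents, independent of the algorithm, with uniform marginals and
$$\mathbb P(Y_{r+1}=k\mid Y_r=l)=\mathbb P(Y_r=l\mid Y_{r+1}=k)=W_{kl}.$$
It follows the direction in which models are transported. Finally, put
$$\xi=\frac1{NT},\qquad s=\Big\lceil\frac{60\Lambda}h\Big\rceil .$$
In Appendices B.3 and B.4 we assume $s\le T/8$. In particular, $h\ge1/T$ and $T\ge16$.

### B.3 Slow Returns

**The instance.** Apply Lemma A.2 with $\gamma=\xi^6$. Put $\kappa=\xi^{13}/64$ and $\nu=1/(hs)\le1$, and fix $\sigma\in\{0,1\}$. The parameter is $\theta=(x,y,u,v)$, in the domain
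$$\Theta=[0,1]^2\times\{u\in[0,\xi]^{\mathcal Z}:\|u\|^2\le N\xi^2\}\times\{v\in\mathbb R_+^{\mathcal U}:\|v\|\le1\}.$$
Let $Q_z$ be the projection of $\mathbb R^{\mathcal U}$ onto the coordinates $U$ that contain $z$. We use (7) with
$$F(\theta)=\frac\nu2y^2+\frac12\|v\|^2+\frac\sigma2(1-x)^2\big(3N\xi^2-\|u\|^2\big),$$
$$\phi_z(\theta)=\xi u_z+(1+\nu y)\|Q_zv\|^2+\kappa\sum_{U\ni z}\psi_U(u)v_U .$$
The block $u$ records samples, and it is amplified when $\sigma=1$. The block $v$ overfits. The scalar $y$ is needed only to treat last and averaged iterates.

We check the assumptions. By parts 1 and 2 of Lemma A.2, the last term of $\phi_z$ has gradient norm at most $1$. Along any segment in $\Theta$, the derivative of its gradient has almost everywhere at most $N$ nonzero summands. This gradient is therefore Lipschitz with constant $64\kappa N/\gamma^2\le1$. The remaining terms are polynomials with bounded coefficients, and the diameter, gradient bound and smoothness of the instance are below $100$.

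Take $\theta^\star=(1,0,0,0)$. The first two terms of $F$ satisfy Assumption 2.2. For the third, write $G=\frac12(1-x)^2\omega$ with $\omega=3N\xi^2-\|u\|^2$. Since $2\|u\|^2\le\omega\le1/2$,
$$\langle\nabla G,\theta-\theta^\star\rangle=(1-x)^2(\omega-\|u\|^2)\ge G,\qquad\|\nabla G\|^2\le(1-x)^2(\omega^2+\|u\|^2)\le2G .$$
The three terms involve disjoint coordinates, so $F$ satisfies Assumption 2.2. For $\sigma=0$, it is a convex quadratic.

**The dynamics on $\mathcal G$.** We claim that every iterate has $u$ supported on $S$ and $v$ supported on subsets of $S$.

Suppose this holds at some time, and let $z\in S$. By part 2 of Lemma A.2, the only nonzero partial derivative of $\phi_{\bar z}$ is the one in $u_{\bar z}$, and it makes that coordinate negative. By parts 2 and 3, the other terms of the loss create no new nonzero coordinates outside the claimed supports. Clipping $u$ to $[0,\xi]^{\mathcal Z}$ thus gives a vector supported on $S$. This vector satisfies the norm constraint, so it is the projection. The block $v$ stays nonnegative, so its projection is a rescaling. This proves the claim.

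Each step increases $\max_kx_k$ by at most $3hN\xi^2$, so $x\le1/4$ throughout. We use a hat for a local model after the projected gradient step and before averaging. By part 3 of Lemma A.2 and $16\kappa N/\gamma^2=1/(4T)$, every $z\in S$ satisfies
$$\hat u^t_{l,z}\ge\min\Big\{\xi,\ \Big(1+\frac{\sigma h}2-\frac h{4T}\Big)u^t_{l,z}+\frac{h\xi}b\mathbf 1_{z\in B_l^t}\Big\}.\tag{8}$$

Define
$$q_l^t=\frac1b\sum_{z\in B_l^t}\|Q_zv_l^t\|^2\le2F(\theta_l^t),\qquad\bar Q=\frac1b\sum_{z\in B_l^t}Q_z.$$
Before projection, the new $v$-block of agent $l$ is
$$(1-h)v+2h(1+\nu y)\bar Qv+h\kappa\bar Q\psi(u).$$
Its norm is at most $1+4h\sqrt{q_l^t}$, because $\kappa\|\psi(u)\|\le\kappa\sqrt N\le1$. If $S_l\subseteq U$, then $\bar Q$ acts as the identity on coordinate $U$, and therefore
$$\hat v^t_{l,U}\ge\exp\Big(\frac h2-4h\sqrt{q_l^t}\Big)v^t_{l,U}+\frac{h\kappa}2\psi_U(u_l^t).\tag{9}$$
Finally,
$$\hat y_l^t=\Big(1-\frac1s\Big)y_l^t+\frac{q_l^t}s.\tag{10}$$

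**Lemma B.1** (Knowing the path forces overfitting). *Let $V_1,\dots,V_m$ be sets of agents with $j\in V_j$, and put*
$$p=\mathbb P(Y_1,\dots,Y_s\in V_{Y_0}).$$
*Consider a realization of the data and batches in $\mathcal G$ such that*
$$u^t_{j,z}\ge\xi^5\quad\text{for all }T/2\le t<T,\ \text{all }j,\ \text{all }l\in V_j\text{ and all }z\in S_l.\tag{11}$$
*Then*
$$\frac1{mT}\sum_{t<T}\sum_kF(\theta_k^t)\ge c(p-\xi).$$
*Moreover, $\frac1m\sum_ky_k^t\ge c(p-\xi)$ for all $3T/4\le t\le T$.*

*Proof.* Fix $j$ and $t\ge T/2$ with $t+s<T$. Since $N\gamma\le\xi^5$, part 4 of Lemma A.2 gives a set $U\supseteq\bigcup_{l\in V_j}S_l$ with $\psi_U(u_j^t)=1$. As $j\in V_j$, inequality (9) gives $\hat v^t_{j,U}\ge h\kappa/2$.

We follow this mass for $s$ further steps. We apply (9) at the agents in $V_j$, and nonnegativity at the others. This yields
$$m\ \ge\ \sum_l\hat v^{t+s}_{l,U}\ \ge\ \frac{h\kappa}2\,\mathbb E\bigg[\mathbf 1_{Y_1,\dots,Y_s\in V_j}\exp\Big(\frac{hs}2-4h\sum_{r=1}^s\sqrt{q^{t+r}_{Y_r}}\Big)\,\bigg|\,Y_0=j\bigg],$$
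where only the chain $Y$ is random. Consequently,
$$\mathbb P\Big(Y_1,\dots,Y_s\in V_j,\ \sum_{r=1}^s\sqrt{q^{t+r}_{Y_r}}\le\frac s{16}\,\Big|\,Y_0=j\Big)\le\frac{2m}{h\kappa}e^{-hs/4}\le128\,\xi^{-14}\Big(\frac\xi2\Big)^{15}\le\xi .$$

Now average over $j$. With probability at least $p-\xi$, the sum of square roots exceeds $s/16$. In that case $\sum_rq^{t+r}_{Y_r}\ge s/256$ by Cauchy–Schwarz. Each $Y_r$ is uniform, so
$$\frac1{ms}\sum_{r=1}^s\sum_kq_k^{t+r}\ge\frac{p-\xi}{256}.\tag{12}$$
Disjoint windows of this form cover at least $T/4$ times. Since $q\le2F$, the first claim follows.

For the second claim, averaging by $W$ preserves $\sum_ky_k$. Unroll (10) over the last $s$ steps, and use (12) together with $(1-1/s)^{s-1}\ge1/e$. ∎

### B.4 Quick Returns

**Lemma B.2.** *If $W$ is lazy and $b=n$, then*
$$\frac1{Ns}\sum_{r=1}^s\operatorname{tr}W^r\le C\Lambda^2\,\mathcal E_W(\eta,T).$$

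*Proof.* Put $t_0=\lceil1/h\rceil\le s$ and
$$w_k=\frac{h^2}{8n}\sum_{r=1}^{t_0}(W^r)_{kk},\qquad\bar w=\frac1m\sum_kw_k .$$
Note that $t_0w_k\le1/4$.

By the strong Markov property, the expected number of visits to $k$ during any $t_0$ consecutive times is at most $\sum_{r=0}^{t_0-1}(W^r)_{kk}$. By laziness, this is at most $2\sum_{r=1}^{t_0}(W^r)_{kk}$. Covering $\{1,\dots,s\}$ by at most $2hs$ such intervals shows that the left side of the lemma is at most $32\bar w/h$. If $\bar w<64/T$, we conclude by (6). Assume from now on that $\bar w\ge64/T$.

For an integer interval $I$, define
$$A(I)=\min\Big\{1,\sum_{r\in I}w_{Y_r}\Big\},\qquad f_J(k)=\mathbb E\big[A([-J,0))\mid Y_0=k\big].$$

*Step 1: an instance for each scale $J\in[t_0,T/4]$.* Let $\theta=(y,u)$, with $y\in[0,1]$, $u\in\mathbb R_+^{\mathcal Z}$ and $\|u\|\le2$. Use (7) with
$$F=\frac{y^2}{4hJ}+\frac12\|u\|^2,\qquad\phi_z=(1+y)u_z .$$
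This instance meets the requirements of Appendix B.2 with $\theta^\star=0$.

On $\mathcal G$, the projection resets the twin coordinates to zero and leaves the other coordinates of $u$ unchanged. Hence
$$\hat u_k=(1-h)u_k+\frac{h(1+y_k)}n\mathbf 1_{S_k}.$$
For $t\ge t_0$ and $z\in S_k$, it follows that
$$u^t_{k,z}\ge\frac hn\sum_{r=1}^{t_0}(1-h)^{r-1}(W^r)_{kk}\ge\frac{w_k}h .$$
For $t\ge t_0$, the vector $y^t=(y_k^t)_k$ therefore satisfies
$$y^{t+1}\ge W\min\Big\{1,\Big(1-\frac1{2J}\Big)y^t+w\Big\}.$$
Jensen's inequality gives $f_{r+1}\le W\min\{1,f_r+w\}$. By induction on $r$, we get $y^{t+r}\ge(1-\frac1{2J})^rf_r$ for all $t\ge t_0$. In particular, $y^t\ge f_J/2$ for all $t\ge T/2$, and so
$$\mathcal E_W(\eta,T)\ge\frac c{hJ}\,\mathbb E f_J(Y_0)^2.\tag{13}$$

*Step 2: choosing the scale.* Put
$$\Psi(J)=\mathbb E\big[w_{Y_0}A([-J,0))\big],\qquad H_J=\sum_{r=0}^{J-1}w_{Y_r}\mathbf 1_{A([0,r))<1}.$$
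We have $H_J\le2$ and $\mathbb EH_J\le J\bar w$.

By stationarity, $\Psi(J)=\mathbb E[w_{Y_r}A([r-J,r))]$ for every $r$. For $0\le r<J$,
$$1-A([r-J,r))\le\mathbf 1_{A([0,r))<1},$$
$$A([r-2J,r))-A([r-J,r))\le\mathbf 1_{A([0,r))<1}\,A([-2J,0)).$$
Multiply these inequalities by $w_{Y_r}$, take expectations and average over $r$. The first gives $\Psi(J)\ge\bar w-2/J$. By the Markov property at time $0$ and Cauchy–Schwarz, the second gives
$$\Psi(2J)-\Psi(J)\le\frac1J\mathbb E\big[H_Jf_{2J}(Y_0)\big]\le\Big(\frac{2\bar w}J\,\mathbb Ef_{2J}(Y_0)^2\Big)^{1/2}.$$

Consider the scales $t_0,2t_0,4t_0,\dots$ up to $T/4$. At the first scale, $\Psi\le\bar w/4$. The last scale exceeds $T/8$, so there $\Psi\ge3\bar w/4$. There are at most $2\Lambda$ increments, and hence one is at least $\bar w/(4\Lambda)$. For that increment,
$$\frac{\mathbb Ef_{2J}(Y_0)^2}{2J}\ge\frac{\bar w}{64\Lambda^2}.$$
Applying (13) at scale $2J$ gives $\mathcal E_W(\eta,T)\ge c\bar w/(h\Lambda^2)$. ∎

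### B.5 Theorem 3.3

Write $\mathcal E=\mathcal E_W(\eta,T)$. By (6), $\xi\le1/(\eta T)\le16\,\mathcal E$. It remains to bound the echo by $C\Lambda^2\mathcal E$.

If $s>T/8$, then $\eta T\le C\Lambda$. The bound then follows because the echo is at most $1$.

Suppose that $s\le T/8$. Put $T'=\lfloor T/4\rfloor\ge s$, and let $D^t$ be the matrices (2) with parameter $1/s$ in place of $\eta$. We have $c\eta/\Lambda\le1/s\le h/4$, so it suffices to bound $\mathrm{Echo}_W(1/s,T')$. Parts 1 and 2 of Lemma A.1 give
$$\mathrm{Echo}_W(1/s,T')\le3\,\mathbb E\big[D^{T'}_{Y_0Y_s}\big]+\frac3{Ns}\sum_{r=1}^s\operatorname{tr}W^r.\tag{14}$$
Lemma B.2 bounds the second term.

For the first term, use the instance of Appendix B.3 with $\sigma=1$. On $\mathcal G$, comparing (8) with (2) shows that $u^t_{j,z}\ge\xi D^t_{jl}$ for all $z\in S_l$. Thus (11) holds for
$$V_j=\{l:D^{2T'}_{jl}\ge\xi^4\}.$$
Moreover $j\in V_j$, since laziness gives $D^1_{jj}\ge1/(2ns)\ge\xi^4$.

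Consider the event
$$D^{T'}_{Y_0Y_s}\ge\xi\qquad\text{and}\qquad(W^{s-r})_{Y_sY_r}\ge\xi^2\ \text{ for all }1\le r<s.$$
The first condition has probability at least $\mathbb E[D^{T'}_{Y_0Y_s}]-\xi$. The second fails with probability at most $sm\xi^2\le\xi$.

On this event, part 1 of Lemma A.1 gives $D^{T'}_{Y_sY_r}\ge\xi^2/(ns)\ge\xi^3$ for $1\le r<s$. Part 3 then gives $D^{2T'}_{Y_0Y_r}\ge\xi^4$. So $Y_1,\dots,Y_s$ all belong to $V_{Y_0}$, and
$$p\ge\mathbb E[D^{T'}_{Y_0Y_s}]-2\xi.$$
Lemma B.1 and $\mathbb P(\mathcal G)\ge3/4$ now give $\mathbb E[D^{T'}_{Y_0Y_s}]\le C\mathcal E+3\xi\le C\mathcal E$. Substituting into (14) completes the proof. ∎

## C Proofs of Section 4

### C.1 Theorem 4.1

If $T<C(\Lambda/\eta+n\Lambda/b+t_W)$, then (6) proves (4) for all the stated outputs. Assume the reverse inequality, with $C$ large enough that $s\le T/8$ and $t_W\le T/4$. We use the instance of Appendix B.3 with $\sigma=0$.

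With probability at least $1-2Ne^{-bT/(16n)}\ge3/4$, every sample is drawn at both an even and an odd time before $T/4$. We work on the intersection of this event with $\mathcal G$, which has probability at least $1/2$. If $z\in B_l^{t'}$ and $t'<t\le T$, then (8) gives
$$u^t_{j,z}\ge\frac{h\xi}{2b}(W^{t-t'})_{jl}.\tag{15}$$
Recall also that $h/(bm)\ge\xi$.

*Non-symmetric $W$.* Let every $V_j$ be the set of all agents, so that $p=1$. For $t\ge T/2$ and $t'<T/4$, all entries of $W^{t-t'}$ are at least $1/(2m)$. Hence (15) implies (11).

*Symmetric $W$.* Let
$$V_j=\{l:(W^r)_{jl}\ge\xi^2\text{ for some }0\le r\le s\}.$$
By symmetry, $\mathbb P(Y_r=l\mid Y_0=j)=(W^r)_{jl}$. Therefore $p\ge1-sm\xi^2\ge1-\xi$.

Given $l\in V_j$ with its index $r$, a sample $z\in S_l$ and a time $t\ge T/2$, choose $t'<T/4$ such that $z\in B_l^{t'}$ and $t-t'-r=2i$ is even. We have $i\ge0$ and
$$(W^{2i})_{jj}=\sum_k\big((W^i)_{jk}\big)^2\ge\frac1m.$$
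Thus $(W^{t-t'})_{jl}\ge\xi^2/m$, and (15) again implies (11).

In both cases $p-\xi\ge1/2$, so Lemma B.1 gives $\mathcal E_W(\eta,T)\ge c$. It also gives $\frac1m\sum_ky_k^t\ge c$ for all $t\in[3T/4,T]$. Since $y\ge0$ and $F\ge\nu y^2/2$, Jensen's inequality shows that each output listed in the theorem has expected excess risk at least $c\nu\ge c/\Lambda$. ∎

### C.2 Theorem 4.2

Let $X_t$ be the walk on $\mathbb Z$, started at $0$, whose steps are $\pm1$ with probabilities $\alpha(1\pm\varepsilon)/2$ and $0$ otherwise. Then
$$(W_\varepsilon^t)_{kk}\le\mathbb P(X_t=0)+\mathbb P(|X_t|\ge m).$$
The hypotheses imply $\eta\le\alpha\varepsilon^2/8$.

*Returns without a full turn.* A path that returns to $0$ has equally many steps in each direction. Hence
$$\mathbb P(X_t=0)=\frac1{2\pi}\int_0^{2\pi}\big(1-\alpha+\alpha\sqrt{1-\varepsilon^2}\cos\varphi\big)^t\,d\varphi .$$
The base of this power lies in $[0,1-\alpha\varepsilon^2/2]$. With $a=1+\eta$, we can therefore sum the geometric series and integrate:
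$$\sum_{t\ge0}a^t\,\mathbb P(X_t=0)=\big(\eta^2-2\eta a\alpha+a^2\alpha^2\varepsilon^2\big)^{-1/2}\le\frac2{\alpha\varepsilon}.$$

*Full turns.* Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb Ee^{\pm\varepsilon X_1}\le e^{2\alpha\varepsilon^2}$. For $t\le T$, Markov's inequality gives $\mathbb P(|X_t|\ge m)\le2e^{-\varepsilon m/2}$. Also, $a^T\le e^{\varepsilon m/32}$ and $\varepsilon m\ge\sqrt m$. Thus
$$\sum_{t=1}^Ta^t\,\mathbb P(|X_t|\ge m)\le\frac{m\,e^{-\sqrt m/4}}{2\alpha\varepsilon}\le\frac C{\alpha\varepsilon}.$$

By (3), these two estimates give
$$\mathrm{Echo}_{W_\varepsilon}(\eta,T)\le\frac{C\eta}{n\alpha\varepsilon}\le\frac C{\sqrt N}.$$
Furthermore, $\eta T\ge\sqrt N/64$ and $\eta/b\le1/\sqrt N$. Theorem 3.2 now gives the upper bound.

The minimax lower bound is the standard two-point argument. Take $\Theta=[-\frac12,\frac12]$ and $\ell(\theta;z)=\frac\mu2\theta^2-\frac12z\theta$, where $z\in\{-1,1\}$ has mean $\pm\mu$ and $\mu=1/(4\sqrt N)$. Both problems satisfy our assumptions, with $\theta^\star=\pm\frac12$. By Pinsker's inequality, the two laws of $S$ are within total variation distance $1/2$. On one of the two problems, any algorithm therefore outputs a point at distance at least $1/2$ from $\theta^\star$ with probability at least $1/4$. Its expected excess risk is then at least $\mu/32$. ∎
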